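\documentclass[a4paper,11pt,oneside,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\intG}[1]{\int_{\Gamma}#1\,d\sigma}

\begin{document}

\title{Local convergence at an algebraic rate of the coupled complex boundary method for a class of obstacles in planar Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coupled complex boundary method searches for an obstacle in a Stokes fluid by applying Sobolev gradient descent to a cost functional with no penalty term.
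It is proved that, in the plane and with one boundary measurement, this descent converges locally at an algebraic rate, although its linearization has no such rate.
Two hypotheses are made on the true obstacle: the wall shear changes sign on it, and the Schwarz function of its boundary is holomorphic in the closed fluid region.
The second holds for discs, ellipses and a $C^\infty$-dense set of shapes.
The gradient is taken in $H^s$ in a fixed parametrization, with $s$ large ($s>9$ if the shear has simple zeros).
No source condition or tangential cone condition is assumed.
After $k$ steps at noise level $\delta$, the $L^2$ error weighted by the shear is $O(k^{-1/4}+\delta^{1/2})$, and this bound persists up to $k=\delta^{-\beta}$ for some $\beta>2$.
The exponent $1/2$ is optimal.
After a linear preprocessing of the data, the result extends, with a smaller exponent of $\delta$, to any finite family of analytic obstacles on each of which the shear changes sign.
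For a Baire-generic smooth obstacle, no locally uniform algebraic rate holds.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks whether shape gradient descent finds an obstacle immersed in a viscous fluid, and how fast.
Rabago, Afraites and Notsu \cite{RAN} proposed such a descent, based on the coupled complex boundary method (CCBM).
They showed that the true obstacle is a stationary point of their cost functional.
They also observed that the descent tolerates heavy noise without any penalization, and they left the second-order analysis for later work.
We prove local convergence for a class of planar obstacles, at rates that the linearized problem cannot achieve.

\subsection{Problem setting}
Let $D\subset\R^2$ be a bounded, simply connected domain with smooth boundary $\Sigma$. Throughout, smooth means $C^\infty$.
The unknown obstacle $\omega^*\Subset D$ is bounded by a smooth Jordan curve $\Gamma$, and the fluid fills $\Omega:=D\setminus\overline{\omega^*}$.
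The viscosity is $1$.
We call $(u,p)$ a \emph{Stokes pair} if $-\Delta u+\nabla p=0$ and $\dive u=0$.
As in the weak formulation of \cite{RAN}, its traction is $\sigma(u,p)n:=\partial_nu-pn$, where $n$ is the outward normal.

Given $g\in C^\infty(\Sigma)^2$, let $(u^*,p^*)$ be the Stokes pair in $\Omega$ with
\begin{equation}\label{eq:mixed}
\sigma(u^*,p^*)n=g\ \text{ on }\Sigma,\qquad u^*=0\ \text{ on }\Gamma,
\end{equation}
and put $f:=u^*|_\Sigma$.
The inverse problem is to recover $\Gamma$ from real data $(f^\delta,g^\delta)$ with
\begin{equation}\label{eq:noise}
\norm{f^\delta-f}_{H^{-1/2}(\Sigma)}+\norm{g^\delta-g}_{H^{-1/2}(\Sigma)}\leqslant\delta .
\end{equation}
No flux condition is imposed on $f^\delta$.

Let $\nu$ be the unit normal to $\Gamma$ pointing into the fluid, and let $\tau$ be the unit tangent for which $(\tau,\nu)$ is positively oriented.
The \emph{wall shear} of the true flow is
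\[
a:=\tau\cdot\partial_\nu u^*\quad\text{on }\Gamma .
\]
Identifying $\R^2$ with $\mathbb C$, we use the following two hypotheses.
\begin{itemize}
\item[(S)] The curve $\Gamma$ is real-analytic, and there is a function $S$, holomorphic near $\overline\Omega$, with $S(z)=\bar z$ on $\Gamma$.
\item[(W)] The wall shear $a$ takes both signs.
\end{itemize}
The function $S$ is the Schwarz function of $\Gamma$ \cite{Davis}.
For an analytic curve it always exists near the curve.
Hypothesis (S) holds in every container for discs, ellipses and a $C^\infty$-dense set of shapes.
For each obstacle, (W) holds for a nonempty open set of inputs $g$; see Proposition \ref{prop:class}.

Under (S) and (W), the stream function of $u^*$ is biharmonic and has zero Dirichlet data on an analytic curve.
Hence $a$ is real-analytic \cite{MN} and has finitely many zeros.
We write $m\geqslant1$ for the largest of their orders.

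\subsection{The CCBM and the descent method}
Trial shapes are described in a fixed chart.
Let $\T:=\R/2\pi\mathbb Z$, let $I$ be an open interval, and let $X,V\in C^\infty(\T)^2$ be such that $(\theta,r)\mapsto X(\theta)+rV(\theta)$ is a diffeomorphism of $\T\times I$ onto an open subset of $D$.
Polar coordinates and normal coordinates about a smooth curve are examples.
For $h\in H^2(\T)$ with values in $I$, let $\Gamma_h:=\{X(\theta)+h(\theta)V(\theta)\}$, and let $\Omega_h$ be the part of $D$ outside $\Gamma_h$.
We assume that $\Gamma=\Gamma_{h^*}$ for a smooth $h^*$, and we identify functions on $\Gamma$ with functions on $\T$.

The CCBM was introduced in \cite{CGHZ} and applied to obstacles in \cite{Afraites,RAN}.
One solves for the complex Stokes pair $(u,p)$ in $\Omega_h$ with
\begin{equation}\label{eq:ccbm}
\sigma(u,p)n+iu=g^\delta+if^\delta\ \text{ on }\Sigma,\qquad u=0\ \text{ on }\Gamma_h,
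\end{equation}
and minimizes
\begin{equation}\label{eq:J}
J^\delta(h):=\frac12\int_{\Omega_h}\big(|\operatorname{Im}u|^2+|\operatorname{Im}p|^2\big)\,dx .
\end{equation}
Let $\norm{\cdot}_s$ and $(\cdot,\cdot)_s$ be the norm and inner product of $H^s(\T)$, and let $\nabla J^\delta$ be the gradient for this inner product.
Fix $0<t_-\leqslant t_+$ and $c_A\in(0,1)$.
A \emph{descent sequence} is a finite or infinite sequence with
\begin{equation}\label{eq:descent}
\begin{gathered}
h_{k+1}=h_k-t_k\nabla J^\delta(h_k),\qquad t_-\leqslant t_k\leqslant t_+,\\
J^\delta(h_{k+1})\leqslant J^\delta(h_k)-c_At_k\norm{\nabla J^\delta(h_k)}_s^2 .
\end{gathered}
\end{equation}
This includes small constant steps and a capped form of the step rule of \cite{RAN}; see Remark \ref{rem:steps}.

\subsection{Main results and contribution to the literature}
Uniqueness for this inverse problem is due to Alvarez, Conca, Friz, Kavian and Ortega \cite{ACFKO}.
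Ballerini \cite{Ballerini} proved a double-logarithmic stability estimate.
For the related problem of a rigid inclusion in a plate, a logarithmic estimate is known \cite{MRV}.
The shape Hessians of the least-squares and Kohn--Vogelius functionals are compact at the solution \cite{BCD,CDKT}, so the usual convergence theory for coercive Hessians does not apply.
Reconstruction methods of a different kind are given in \cite{BD,Munnier}.

The general theory of gradient methods for ill-posed problems assumes the tangential cone condition \cite{HNS} or a weaker substitute \cite{Kindermann}.
Rates require in addition a source condition on the initial error.
For severely ill-posed shape problems, Sobolev smoothness of that error corresponds only to logarithmic source conditions and logarithmic rates \cite{Hohage}.
The approach of \cite{dHQS} assumes instead H\"older stability with an exponent above $1/2$, in the norm that defines the gradient.
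We know of no earlier convergence proof for a gradient method in the Stokes obstacle problem.
Our main result assumes none of these conditions.

\begin{theorem}\label{thm:main}
Assume \textup{(S)} and \textup{(W)}. Let
\[
s>3(m+2),\qquad 2<\beta<1+\frac{s}{3(m+2)},\qquad M_0>0 .
\]
There are $\varepsilon_0,C>0$ with the following property.
If
\[
\norm{h_0-h^*}_s\leqslant M_0,\qquad\norm{h_0-h^*}_0\leqslant\varepsilon_0,\qquad0\leqslant\delta\leqslant\varepsilon_0,
\]
then every descent sequence satisfies, for $1\leqslant k\leqslant\delta^{-\beta}$ (for all $k\geqslant1$ if $\delta=0$),
\begin{align}
J^\delta(h_k)&\leqslant C\,(k^{-1}+\delta^2),\label{eq:rateJ}\\
\norm{a\,(h_k-h^*)}_0&\leqslant C\,(k^{-1/4}+\delta^{1/2}),\label{eq:rate0}\\
\norm{h_k-h^*}_2&\leqslant C\,(k^{-1/6}+\delta^{1/3}).\label{eq:rate2}
\end{align}
For $1\leqslant k\leqslant\delta^{-2}$, the Hausdorff distance between $\Gamma_{h_k}$ and $\Gamma$ is at most $Ck^{-\frac14(1-\frac{m+1}{s})}$.
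\end{theorem}

A linear preprocessing step removes the global part of (S) and allows several obstacles.

\begin{theorem}\label{thm:analytic}
Let $\omega^*\Subset D$ be a finite union of Jordan domains $\omega_j$ with disjoint closures and analytic boundaries.
Suppose that the wall shear takes both signs on each $\partial\omega_j$.
Fix smooth Jordan domains $\omega_j\Subset\tilde\omega_j\Subset D_j\Subset D$, with the $\overline{D_j}$ disjoint and so close to $\omega_j$ that \textup{(S)} holds for $\omega_j$ in $D_j$.

There is $\lambda\in(0,1)$ such that, for $0<\delta\leqslant1$, the linear problem \eqref{eq:tikhonov} converts $(f^\delta,g^\delta)$ into Cauchy data on each $\partial D_j$ with noise level $C\delta^\lambda$.
With these data, Theorem \ref{thm:main} holds in each $D_j$, with $C\delta^\lambda$ in place of $\delta$.
\end{theorem}

To describe the limits of these results, take exact data and a small constant step.
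We say that the descent \emph{has an algebraic rate at $h^*$} if there are $\varepsilon,C,\lambda>0$ such that $\norm{h_k-h^*}_0\leqslant Ck^{-\lambda}$ for all $k\geqslant1$ whenever $\norm{h_0-h^*}_s\leqslant\varepsilon$.
The \emph{linearized descent} is obtained by replacing $J^0$ with its second-order Taylor polynomial at $h^*$.

\begin{theorem}\label{thm:sharp}
Let $s\geqslant2$.
\begin{itemize}
\item[\textup{(i)}] The linearized descent has no algebraic rate at any smooth $h^*$.
\item[\textup{(ii)}] Let $D$ be the unit disc with polar coordinates, $\omega^*$ a concentric disc, and $g=(\sin\theta,-\cos\theta)$. Then \textup{(S)} holds, \textup{(W)} fails, and the descent has no algebraic rate.
\item[\textup{(iii)}] For any fixed $D$, $g$ and chart, the descent has no algebraic rate at the points $h^*$ of a residual subset of $C^\infty(\T;I)$.
\item[\textup{(iv)}] Under the hypotheses of Theorem \ref{thm:main}, the term $\delta^{1/2}$ in \eqref{eq:rate0} cannot be replaced by $\delta^\lambda$ with $\lambda>1/2$.
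\end{itemize}
\end{theorem}

We comment on what these statements add.
\begin{itemize}
\item The rate is produced by the nonlinearity.
A fine ripple of amplitude $A$ on $\Gamma$ is almost invisible to first order.
To second order it acts like suction and blowing through the wall, proportional to the tangential derivative of $aA^2$.
Such transpiration terms are known in the theory of wall laws; see, e.g., \cite{BN}.
Under (W) this term cannot vanish unless $A=0$.
Under (S) it cannot be masked by a displacement of the wall.
\item The error in \eqref{eq:rate0} is $O(\delta^{1/2})$ throughout the range $\delta^{-2}\leqslant k\leqslant\delta^{-\beta}$, and $\beta$ may be large when $s$ is large.
In this regime the method needs neither a penalty nor a finely tuned stopping index.
\item The obstacles whose wall shear has zeros, all of them simple, form an open set in $C^\infty(\T;I)$.
For $s>9$, an algebraic rate holds on a dense part of this set and fails on a residual part.
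\end{itemize}
The results are local and two-dimensional.
The cost functional is that of \cite{RAN}, but the computations there use an $H^1$ inner product on the moving domain, which our proof does not cover.

Section \ref{sec:prelim} writes $J^\delta$ as a squared residual.
Section \ref{sec:second} shows that the second shape derivative of the data controls the error.
Theorem \ref{thm:main} is proved in Section \ref{sec:conv}, and Theorems \ref{thm:analytic} and \ref{thm:sharp} in Section \ref{sec:scope}.
Section \ref{sec:conclusion} concludes, and Appendix \ref{app} proves three auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}
This section uses neither (S) nor (W).

\textbf{Notations.}
We write $e:=h-h^*$ and $e_\nu:=(V\cdot\nu)e$. The factor $V\cdot\nu$ is smooth and nowhere zero.
For functions on $\Gamma$, a prime is the arclength derivative in the direction $\tau$.
The norm of $H^l(\Sigma)^2$ is $|\cdot|_l$, and $\langle\cdot,\cdot\rangle$ is the duality on $\Sigma$.
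The norm and inner product of $Y:=L^2(\Omega)^3$ carry no subscript.
Constants implied by $\lesssim$ and $O(\cdot)$ are independent of $e$, $k$, $\delta$ and the noisy data.

\subsection{Dependence on the shape}
Choose a smooth cutoff $\chi$ on $\R$ with small support and $\chi=1$ near $0$. Put
\[
T_e(x):=x+\chi(r-h^*(\theta))\,e(\theta)V(\theta)\quad\text{at }x=X(\theta)+rV(\theta),
\]
and $T_e(x):=x$ outside the chart.
For small $\norm e_2$, this is a $C^1$ diffeomorphism of $\Omega$ onto $\Omega_{h^*+e}$ that equals the identity near $\Sigma$.

The weak forms of the mixed problem \eqref{eq:mixed} and of the Robin problem \eqref{eq:ccbm} in $\Omega$ define isomorphisms, with the velocity in $H^1$ and the pressure in $L^2$; see \cite[Ch.~IV]{BF} and \cite[Sec.~2.2]{RAN}.
When the problems in $\Omega_{h^*+e}$ are pulled back by $T_e$, their coefficients are analytic functions of $DT_e\in L^\infty$.
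The pulled-back solution operators are therefore analytic in $e\in H^2(\T)$ near $0$.
Fix $\varepsilon_1>0$ so that they and their first three derivatives are bounded for $\norm e_2\leqslant\varepsilon_1$.
We always work in this ball.

For $\zeta\in H^{-1/2}(\Sigma)^2$, let $\N_e\zeta$ be the velocity on $\Sigma$ of the Stokes pair in $\Omega_{h^*+e}$ with traction $\zeta$ on $\Sigma$ and zero velocity on the obstacle.
The operator $\N_e$ is symmetric.
By elliptic regularity near $\Sigma$ \cite{ADN,BF},
\begin{equation}\label{eq:reg}
|\N_e\zeta|_{l+1/2}\leqslant C_l\,|\zeta|_{l-1/2},\qquad l=0,1,2,\dots,
\end{equation}
uniformly in $e$.
Put $F(e):=f-\N_eg$.
Since $F(0)=0$, we have in $H^{1/2}(\Sigma)^2$
\begin{equation}\label{eq:taylor}
F(e)=F_1e+F_2(e)+O(\norm e_2^3),\qquad DF(e)e=F(e)+F_2(e)+O(\norm e_2^3),
\end{equation}
where $F_1$ is linear and $F_2$ is quadratic, both bounded on $H^2(\T)$.

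\subsection{The CCBM residual}
With $(u,p)$ from \eqref{eq:ccbm}, set
\[
R^\delta(e):=(\det DT_e)^{1/2}\,(\operatorname{Im}u,\operatorname{Im}p)\circ T_e\in Y,\qquad R:=R^0 .
\]
Then $J^\delta(h^*+e)=\frac12\norm{R^\delta(e)}^2$.
Since $R^\delta$ is real-linear in the data, there is $C_0>0$ with
\begin{equation}\label{eq:noiseR}
\norm{R^\delta(e)-R(e)}+\norm{DR^\delta(e)-DR(e)}_{H^2\to Y}\leqslant C_0\delta .
\end{equation}
For $\varphi\in H^{-1/2}(\Sigma)^2$, define $B(e)\varphi\in Y$ in the same way as $R^\delta(e)$, but with Robin datum $i\varphi$.
The operator $B(e):H^{-1/2}(\Sigma)^2\to Y$ is analytic in $e$.

\begin{lemma}\label{lem:residual}
We have $R(e)=B(e)F(e)$, and
\[
|F(e)|_{-3/2}\lesssim\norm{R(e)},\qquad|F(e)|_{-1/2}\lesssim\norm{R(e)}^{1/2}\norm e_2^{1/2}.
\]
\end{lemma}
The proof, which uses the pressure term in \eqref{eq:J}, is in Appendix \ref{app}.

\section{Second-order shape sensitivity analysis}\label{sec:second}
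\subsection{The first two shape derivatives of the data}
For $\zeta\in H^{-1/2}(\Sigma)^2$, let $(v,q)$ be the Stokes pair in $\Omega$ with traction $\zeta$ on $\Sigma$ and $v=0$ on $\Gamma$.
We call it the \emph{adjoint flow} of $\zeta$, and we write $b:=\tau\cdot\partial_\nu v$ for its wall shear.
By regularity near $\Gamma$,
\begin{equation}\label{eq:smooth}
\norm b_{C^l(\Gamma)}+\norm q_{C^l(\Gamma)}\leqslant C_l\,|\zeta|_{-1/2}\quad\text{for every }l .
\end{equation}
Incompressibility gives $\partial_\nu v=b\tau$ on $\Gamma$.
If $(w,\pi)$ is a Stokes pair in $\Omega$ with zero traction on $\Sigma$, Green's formula therefore reads
\begin{equation}\label{eq:green}
\langle\zeta,w\rangle=\intG{(b\,w\cdot\tau-q\,w\cdot\nu)} .
\end{equation}
The next lemma holds for every smooth obstacle and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:expansion}
There is a quadratic map $Z$ with $\norm{Z(e)}_0\lesssim\norm e_2^2$ such that, for all $\zeta$ and all $e\in H^2(\T)$,
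\[
\langle\zeta,F_1e\rangle=\intG{a\,b\,e_\nu},\qquad
\langle\zeta,F_2(e)\rangle=\frac12\intG{a\,q'e_\nu^2}+\intG{b\,Z(e)} .
\]
\end{lemma}

\subsection{Adjoint flows without wall shear}
From here to the end of Section \ref{sec:conv}, we assume (S), (W) and $s>3(m+2)$.
If $b=0$, only the term containing $q'$ survives in Lemma \ref{lem:expansion}.
The Schwarz function provides many such flows.

\begin{lemma}\label{lem:shearfree}
For every real polynomial $P$ on $\R^2$ there is a Stokes pair $(v,q)$, smooth near $\overline\Omega$, such that $v=0$, $\nabla v=0$ and $q=P$ on $\Gamma$.
\end{lemma}
\begin{proof}
In this proof, primes are complex derivatives.
Write $P=P(z,\bar z)$ and put $W(z):=P(z,S(z))$.
This function is holomorphic in an annular neighborhood of $\overline\Omega$.
On $\Gamma$ it equals $P$, so it is real there.

The form $W\,dz-\overline{WS'}\,d\bar z$ is closed.
Its restriction to $\Gamma$ vanishes, because $S'dz=d\bar z$ along $\Gamma$.
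Hence it has no period, and it has a primitive $\Theta$ with $\Theta=0$ on $\Gamma$.
Define
\[
U=v_1+iv_2:=\tfrac14\big[(z-\overline S)\,\overline W-\Theta\big],\qquad q:=\operatorname{Re}W .
\]
Differentiation gives
\[
\partial_zU=\tfrac14(\overline W-W),\qquad\partial_{\bar z}U=\tfrac14(z-\overline S)\,\overline{W'} .
\]
Thus $\dive v=2\operatorname{Re}\partial_zU=0$.
Also $\Delta U=\overline{W'}=2\partial_{\bar z}q$, which says that $\Delta v=\nabla q$.
Finally, $U$, $\partial_zU$ and $\partial_{\bar z}U$ vanish on $\Gamma$.
\end{proof}

\subsection{The residual controls the square of the error}
The zeros of $a$ cost finitely many derivatives. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:division}
For $j=0,1,2$ and $\varphi\in H^s(\T)$,
\[
\norm\varphi_j\lesssim\norm{a\varphi}_{j+m}\lesssim\norm{a\varphi}_0^{1-\frac{j+m}{s}}\norm\varphi_s^{\frac{j+m}{s}} .
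\]
\end{lemma}

We set
\[
\gamma:=\frac{m+2}{s}<\frac13,\qquad\kappa:=\frac{1-\gamma}{2}>\frac13 .
\]

\begin{proposition}\label{prop:growth}
For $\norm e_2\leqslant\varepsilon_1$ and $q\in C^{m+1}(\Gamma)$,
\begin{align}
\norm{ae}_0^2&\lesssim\norm{R(e)}+\norm e_2^3,\label{eq:growth}\\
\Big|\intG{a\,q'e_\nu^2}\Big|&\lesssim\norm q_{C^{m+1}(\Gamma)}\big(\norm{R(e)}+\norm e_2^3\big).\label{eq:flux}
\end{align}
For every $M$ there is $\varepsilon_2\in(0,\varepsilon_1]$ such that, if $\norm e_s\leqslant M$ and $\norm e_2\leqslant\varepsilon_2$, then
\begin{equation}\label{eq:holder}
\norm{ae}_0^2\lesssim\norm{R(e)},\qquad\norm e_2\lesssim\norm{R(e)}^\kappa,
\end{equation}
with constants depending on $M$.
\end{proposition}
\begin{proof}
The flow of Lemma \ref{lem:shearfree} is the adjoint flow of its own smooth traction $\zeta$, and it has $b=0$.
Pair \eqref{eq:taylor} with $\zeta$ and use Lemmas \ref{lem:residual} and \ref{lem:expansion}.
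For every real polynomial $P$, this gives
\begin{equation}\label{eq:P}
\Big|\intG{a\,P'e_\nu^2}\Big|\leqslant C_P\big(\norm{R(e)}+\norm e_2^3\big).
\end{equation}

Let $x_i$ be the zeros of $a$, of orders $m_i\leqslant m$.
List the numbers $q^{(l)}(x_i)$, $1\leqslant l\leqslant m_i$, as $\ell_1(q),\dots,\ell_d(q)$.
These are independent continuous functionals on $C^{m+1}(\Gamma)$, and polynomials are dense in that space.
So there are polynomials $P_1,\dots,P_d$ with $\ell_i(P_j)=1$ for $i=j$ and $\ell_i(P_j)=0$ otherwise.
Put $Lq:=q-\sum_j\ell_j(q)P_j$.
Then $(Lq)'$ vanishes to order $m_i$ at $x_i$, and Taylor's formula gives
\begin{equation}\label{eq:L}
|(Lq)'|\lesssim\norm q_{C^{m+1}(\Gamma)}\,|a|\quad\text{on }\Gamma .
\end{equation}

By (W) there is a smooth function $\phi\geqslant2$ on $\Gamma$ with $\intG{a\phi}=0$.
Hence $a\phi=q_0'$ for a smooth function $q_0$ on $\Gamma$, and $Lq_0=q_0$.
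Take a polynomial $\tilde P$ close to $q_0$ in $C^{m+1}(\Gamma)$, and let $P:=L\tilde P$.
Applying \eqref{eq:L} to $\tilde P-q_0$, we can arrange that $|P'-a\phi|\leqslant|a|$.
Then $aP'\geqslant a^2$, and \eqref{eq:P} yields \eqref{eq:growth}.

To obtain \eqref{eq:flux}, write $q=Lq+\sum_j\ell_j(q)P_j$.
Use \eqref{eq:L} and \eqref{eq:growth} for the first term, and \eqref{eq:P} for the others.

Finally, Lemma \ref{lem:division} gives $\norm e_2\lesssim M^\gamma\norm{ae}_0^{1-\gamma}$.
Since $3(1-\gamma)>2$, the cubic term in \eqref{eq:growth} is absorbed by the left side when $\norm e_2$ is small.
This proves both parts of \eqref{eq:holder}.
\end{proof}

\section{Convergence of the Sobolev gradient descent}\label{sec:conv}
Estimate \eqref{eq:holder} does not by itself imply convergence.
It does not exclude false stationary points, and it requires an $H^s$ bound that the algorithm does not impose.
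Both difficulties are resolved by an inequality for the gradient.

\subsection{A gradient inequality}
\begin{proposition}\label{prop:key}
For every $M$ there are $\varepsilon_3\in(0,\varepsilon_2]$ and $C_1$ with the following property.
If $\norm e_s\leqslant M$, $\norm e_2\leqslant\varepsilon_3$ and $\norm{R^\delta(e)}>8C_0\delta$, then at $h^*+e$,
\begin{equation}\label{eq:key}
(\nabla J^\delta,e)_s\geqslant J^\delta-C_1\,(J^\delta)^{-2/3}\norm{\nabla J^\delta}_s^2 .
\end{equation}
\end{proposition}

This resembles Kindermann's condition \cite{Kindermann}, but the coefficient of $\norm{\nabla J^\delta}_s^2$ is unbounded.
The proof splits the residual along the closure of the range of the derivative and its orthogonal complement.
That idea comes from the study of degenerate equations and of minima with fourth-order growth \cite{IS,DDJ}.
In those settings the range is closed, whereas here the derivative is infinitely smoothing.

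\begin{proof}
Let $\rho:=\norm{R^\delta(e)}$, so that $J^\delta=\rho^2/2$.
By \eqref{eq:noiseR}, $\norm{R^\delta(e)-R(e)}\leqslant\rho/8$.
Together with \eqref{eq:holder}, this gives
\begin{equation}\label{eq:sizes}
\delta\lesssim\rho\lesssim\norm e_2\lesssim\rho^\kappa .
\end{equation}
In particular, we may assume that $\rho\leqslant1$.

If $\norm{\nabla J^\delta}_s\geqslant\rho^{4/3}$, then
\[
J^\delta-(\nabla J^\delta,e)_s\leqslant(1+M)\norm{\nabla J^\delta}_s\leqslant(1+M)\rho^{-4/3}\norm{\nabla J^\delta}_s^2,
\]
and \eqref{eq:key} follows.
It remains to show that, for $\varepsilon_3$ small,
\begin{equation}\label{eq:claim}
\norm{\nabla J^\delta}_s\leqslant\rho^{4/3}\quad\Longrightarrow\quad(\nabla J^\delta,e)_s\geqslant\rho^2/2 .
\end{equation}
Suppose that this fails along a sequence of errors $e$, noise levels and data that satisfy the hypotheses, with $\norm e_2\to0$.
Then $\rho\to0$.
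We omit the index of the sequence, and the symbol $o(\cdot)$ refers to it.

\underline{Step 1: expansion.}
Let $K:=DR(0)=B(0)F_1:H^s(\T)\to Y$ and $Q:=B(0)F_2(e)$.
Since $\kappa>1/3$, estimate \eqref{eq:sizes} gives $\norm e_2^3=o(\rho)$.
By Lemma \ref{lem:residual},
\[
\norm{(B(e)-B(0))F(e)}+\norm{(DB(e)e)F(e)}\lesssim\norm e_2\,|F(e)|_{-1/2}\lesssim\rho^{1/2}\norm e_2^{3/2}=o(\rho).
\]
Hence \eqref{eq:taylor} and \eqref{eq:noiseR} give
\begin{equation}\label{eq:two}
R(e)=Ke+Q+o(\rho),\qquad DR^\delta(e)e=R(e)+Q+o(\rho).
\end{equation}

\underline{Step 2: splitting.}
Let $\Pi$ be the orthogonal projection of $Y$ onto the closure of the range of $K$, and put $y:=\Pi R^\delta(e)$.
The first relation in \eqref{eq:two} shows that $(1-\Pi)Q=(1-\Pi)R(e)+o(\rho)$.
The second then gives
\[
(\nabla J^\delta,e)_s=\big(R^\delta(e),R(e)\big)+\big(R^\delta(e),(1-\Pi)R(e)\big)+(y,Q)+o(\rho^2).
\]
The first term is at least $7\rho^2/8$, and the second is at least $-\rho^2/8$. Therefore
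\begin{equation}\label{eq:split}
(\nabla J^\delta,e)_s\geqslant\tfrac34\rho^2+(y,Q)+o(\rho^2).
\end{equation}

\underline{Step 3: the term $(y,Q)$ is $o(\rho^2)$.}
We have $\nabla J^\delta=DR^\delta(e)^*R^\delta(e)$ and $\norm{DR^\delta(e)-K}_{H^s\to Y}\lesssim\norm e_2+\delta\lesssim\rho^{1/3}$.
The premise of \eqref{eq:claim} thus gives
\begin{equation}\label{eq:Kstar}
\norm{K^*y}_s=\norm{K^*R^\delta(e)}_s\lesssim\rho^{4/3}.
\end{equation}
Define $\zeta\in H^{1/2}(\Sigma)^2$ by $\langle\zeta,\varphi\rangle=(y,B(0)\varphi)$.
Let $(v,q)$ be its adjoint flow, with wall shear $b$.
By Lemma \ref{lem:expansion},
\begin{equation}\label{eq:yQ}
(y,Q)=\frac12\intG{a\,q'e_\nu^2}+\intG{b\,Z(e)} .
\end{equation}

Consider the first integral.
The vectors $y/\rho$ are bounded and lie in the closure of the range of $K$, and $K^*(y/\rho)\to0$ by \eqref{eq:Kstar}.
They therefore tend weakly to $0$.
By \eqref{eq:smooth}, the linear map $y\mapsto q|_\Gamma$ is compact from $Y$ to $C^{m+1}(\Gamma)$.
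Thus $\norm q_{C^{m+1}(\Gamma)}=o(\rho)$, and by \eqref{eq:flux} the first integral is $o(\rho^2)$.

For the second integral, note that $(y,K\varphi)=\intG{ab\,(V\cdot\nu)\varphi}$ for all $\varphi\in H^s(\T)$.
So \eqref{eq:Kstar} gives $\norm{ab}_{-s}\lesssim\rho^{4/3}$.
By \eqref{eq:smooth}, we also have $\norm{ab}_l\leqslant C_l\rho$ for every $l$.
Interpolation and Lemma \ref{lem:division} give, for each $\eta>0$,
\[
\norm b_0\lesssim\norm{ab}_m\leqslant C_\eta\,\rho^{4/3-\eta}.
\]
The second integral is therefore $O(\rho^{4/3-\eta+2\kappa})$.
This is $o(\rho^2)$ if we take $\eta<2\kappa-2/3$.

Now \eqref{eq:split} gives $(\nabla J^\delta,e)_s\geqslant\rho^2/2$ far enough along the sequence, a contradiction.
\end{proof}

We obtain a local converse to the necessary optimality condition of \cite{RAN}.

\begin{corollary}[Sufficient optimality condition]
Assume \textup{(S)}, \textup{(W)} and $s>3(m+2)$.
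Then $h^*$ is the only stationary point of $J^0$ with $\norm{h-h^*}_s\leqslant M$ and $\norm{h-h^*}_2\leqslant\varepsilon_3$.
\end{corollary}
\begin{proof}
At a stationary point, \eqref{eq:key} excludes $J^0>0$. If $J^0=0$, then $e=0$ by \eqref{eq:holder}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Write $e_k:=h_k-h^*$, $J_k:=J^\delta(h_k)$, $G_k:=\nabla J^\delta(h_k)$ and $\rho_k:=(2J_k)^{1/2}$.
By \eqref{eq:descent}, the sequence $J_k$ is nonincreasing.
The Cauchy--Schwarz inequality gives, for $l<k$,
\begin{equation}\label{eq:drift}
\norm{e_k-e_l}_s\leqslant\sum_{j=l}^{k-1}t_j\norm{G_j}_s\leqslant\big(t_+kJ_l/c_A\big)^{1/2}.
\end{equation}
Moreover, whenever $\norm{e_k}_2\leqslant\varepsilon_1$,
\begin{equation}\label{eq:step}
\norm{e_{k+1}-e_k}_s\leqslant t_+\norm{G_k}_s\lesssim\rho_k .
\end{equation}
We use Propositions \ref{prop:growth} and \ref{prop:key} with $M:=M_0+1$.
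By interpolation, $\norm{e_0}_2$ tends to $0$ with $\varepsilon_0$, and so does $\rho_0\lesssim\norm{e_0}_2+\delta$.
We decrease $\varepsilon_0$ finitely many times below, independently of $k$, and we assume $J_0\leqslant1$.
Let $k_*\in\{0,1,\dots,\infty\}$ be the first index with $\rho_k\leqslant8C_0\delta$.

\underline{Step 1: the range $k\leqslant k_*$.}
Put $C_2:=3(2C_1+t_+)/c_A$.
We prove by induction that $\norm{e_k}_2\leqslant\varepsilon_3/2$ and
\begin{equation}\label{eq:lyap}
\norm{e_k}_s^2+C_2J_k^{1/3}+2\sum_{j<k}t_jJ_j\leqslant M^2 .
\end{equation}
Both hold for $k=0$ if $\varepsilon_0$ is small.
Suppose that they hold for some $k<k_*$.
By \eqref{eq:key} and \eqref{eq:descent},
\begin{align*}
\norm{e_{k+1}}_s^2-\norm{e_k}_s^2+2t_kJ_k
&\leqslant(2C_1+t_+)\,J_k^{-2/3}\,t_k\norm{G_k}_s^2\\
&\leqslant\tfrac13C_2\,J_k^{-2/3}(J_k-J_{k+1})
\leqslant C_2\big(J_k^{1/3}-J_{k+1}^{1/3}\big).
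\end{align*}
The last step uses the concavity of the cube root, as in {\L}ojasiewicz's argument for gradient flows.
This proves \eqref{eq:lyap} for $k+1$, and in particular $\norm{e_{k+1}}_s\leqslant M$.
By \eqref{eq:step}, $\norm{e_{k+1}}_2\leqslant\varepsilon_3/2+O(\rho_0)\leqslant\varepsilon_3$.
So \eqref{eq:holder} applies to $e_{k+1}$ and gives $\norm{e_{k+1}}_2\lesssim(\rho_0+\delta)^\kappa$.
This is at most $\varepsilon_3/2$ for small $\varepsilon_0$, which closes the induction.

For $1\leqslant k\leqslant k_*$, inequality \eqref{eq:lyap} and monotonicity give $J_k\leqslant M^2/(2t_-k)$.
Thus $\norm{R(e_k)}\lesssim k^{-1/2}+\delta$, and \eqref{eq:holder} yields \eqref{eq:rate0} and \eqref{eq:rate2}.

\underline{Step 2: the range $k_*\leqslant k\leqslant\delta^{-\beta}$.}
If $\delta=0$ and $k_*<\infty$, then $e_k=0$ for all $k\geqslant k_*$.
Let $\delta>0$.
In this range $\rho_k\leqslant8C_0\delta$, which gives \eqref{eq:rateJ}.
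By \eqref{eq:drift} and $\beta>2$,
\begin{equation}\label{eq:late}
\norm{e_k}_s\lesssim1+\delta\sqrt k\lesssim\delta^{1-\beta/2}.
\end{equation}

We prove by induction that $\norm{e_k}_2^3\leqslant\delta$.
For $k=k_*$, this follows from \eqref{eq:holder} and $3\kappa>1$ when $\delta$ is small.
Suppose that it holds for $k$.
Then \eqref{eq:growth} gives $\norm{ae_k}_0\lesssim\delta^{1/2}$, with a constant independent of $k$.
By \eqref{eq:step}, also $\norm{ae_{k+1}}_0\lesssim\delta^{1/2}$.
If $k+1\leqslant\delta^{-\beta}$, Lemma \ref{lem:division} and \eqref{eq:late} give
\[
\norm{e_{k+1}}_2^3\lesssim\delta^{\frac32(1-\gamma)+3\gamma(1-\frac\beta2)}=\delta^{\frac32-\frac32\gamma(\beta-1)} .
\]
The exponent exceeds $1$ because $3\gamma(\beta-1)<1$.
For small $\delta$ this closes the induction.
We have proved \eqref{eq:rate0} and \eqref{eq:rate2} in this range.

\underline{Step 3: the Hausdorff distance.}
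For $1\leqslant k\leqslant\delta^{-2}$, estimates \eqref{eq:lyap} and \eqref{eq:late} give $\norm{e_k}_s\lesssim1$, and \eqref{eq:rate0} gives $\norm{ae_k}_0\lesssim k^{-1/4}$.
The Hausdorff distance is $O(\norm{e_k}_1)$, so Lemma \ref{lem:division} with $j=1$ completes the proof.
\qed

\begin{remark}[Step sizes]\label{rem:steps}
On the ball $\norm e_2\leqslant\varepsilon_1$, the gradient is Lipschitz in $H^s$ and $\norm{\nabla J^\delta}_s^2\lesssim J^\delta$, uniformly for $\delta\leqslant1$.
The proof shows that the iterates, and all trial points with $t\leqslant t_+$, stay in this ball.
Hence every sufficiently small constant step satisfies \eqref{eq:descent}.
One may also start from $\min\{t_+,\mu J_k/\norm{G_k}_s^2\}$ with $\mu>0$, which is the rule of \cite{RAN} with a cap, and halve the step until the last inequality in \eqref{eq:descent} holds.
The resulting steps are bounded below by a fixed $t_->0$.
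\end{remark}

\section{Scope and sharpness}\label{sec:scope}
\subsection{Obstacles and inputs that satisfy the hypotheses}
\begin{proposition}\label{prop:class}
\textup{(i)} Let $\Gamma$ be the image of the unit circle under a map $\Phi(\xi)=c\xi+\sum_{j=0}^dc_j\xi^{-j}$ that is univalent near $\{|\xi|\geqslant1\}$, with $c\neq0$.
Then \textup{(S)} holds in every container.
These curves include all circles and ellipses, and they are $C^\infty$-dense among smooth Jordan curves.

\textup{(ii)} For every smooth obstacle, \textup{(W)} holds for a nonempty open set of inputs $g$.
\end{proposition}
\begin{proof}
(i) The formula $S(\Phi(\xi)):=\bar c/\xi+\sum_j\bar c_j\xi^j$ defines $S$ near the whole closed exterior of $\Gamma$.
Circles and ellipses correspond to $d\leqslant1$.
By the Kellogg--Warschawski theorem, the exterior conformal map of a smooth Jordan curve is smooth up to the circle, with nonzero derivative.
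Its Laurent partial sums converge in $C^\infty$ on the circle.
They are therefore eventually embeddings of the circle, and hence univalent by the argument principle.

(ii) Openness follows from \eqref{eq:smooth}.
Suppose that the linear map $g\mapsto a$ had finite-dimensional range.
Then some smooth $\phi\neq0$ would be orthogonal to this range.
Consider the Stokes pair with velocity $\phi\tau$ on $\Gamma$ and zero traction on $\Sigma$.
By \eqref{eq:green}, its velocity vanishes on $\Sigma$.
Its extension by zero across $\Sigma$ is a Stokes pair, hence analytic, hence zero.
This contradicts $\phi\neq0$.
So the range is infinite-dimensional and contains a nonzero function of mean zero, which takes both signs.
\end{proof}

\subsection{General analytic obstacles: Proof of Theorem \ref{thm:analytic}}
Let $E$ be the complement in $\R^2$ of the closures of the $\tilde\omega_j$.
This is a connected open set.
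Put $O:=D\cap E$.
Among Stokes pairs $(w,\pi)\in H^1(O)^2\times L^2(O)$, minimize the strictly convex, coercive quadratic functional
\begin{equation}\label{eq:tikhonov}
|w-f^\delta|_{-1/2}^2+|\sigma(w,\pi)n-g^\delta|_{-1/2}^2+\delta^2\norm{(w,\pi)}_{H^1(O)\times L^2(O)}^2 .
\end{equation}
The new data are the velocity and traction of the minimizer on $\partial D_j$.

Comparison with $(u^*,p^*)$ shows that the minimum is $O(\delta^2)$.
The difference $\mathcal U:=(w-u^*,\pi-p^*)$ is therefore bounded in $H^1(O)^2\times L^2(O)$, and its Cauchy data on $\Sigma$ are $O(\delta)$ in $H^{-1/2}$.
Away from $\partial O$, Green's representation formula gives
\[
\mathbf 1_O\,\mathcal U=\mathcal U_\Sigma+\mathcal U_E,
\]
where the two terms are the layer potentials of the Cauchy data on $\Sigma$ and on $\partial E$.
On compact subsets of $\R^2\setminus\Sigma$, the term $\mathcal U_\Sigma$ and each of its derivatives are $O(\delta)$.
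Hence $\mathcal U_E=O(\delta)$ on a fixed disc outside $\overline D$.

The kernels are analytic off the diagonal.
So each point of $E$ has a neighborhood in $\mathbb C^2$ on which $\mathcal U_E$ is holomorphic and bounded independently of $\delta$.
Apply the two-constants theorem on complex lines, along finitely many chains of discs in $E$.
This gives $\mathcal U_E=O(\delta^\lambda)$ in a complex neighborhood of $\bigcup_j\partial D_j$, for some $\lambda\in(0,1)$.
Thus $\mathcal U=O(\delta^\lambda)$ in $C^1$ near each $\partial D_j$.

The restriction of $(u^*,p^*)$ to $D_j\setminus\overline{\omega_j}$ solves \eqref{eq:mixed} in the container $D_j$ with a smooth traction, and it satisfies (S) and (W).
Theorem \ref{thm:main} therefore applies.
\qed

\subsection{Failure of algebraic rates: Proof of Theorem \ref{thm:sharp}}
We use the following criterion.
Suppose that there are $e^N\neq0$ with
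\begin{equation}\label{eq:twins}
\norm{e^N}_s\to0,\qquad|F(e^N)|_{-1/2}=O\big(\norm{e^N}_0^j\big)\ \text{ for every }j .
\end{equation}
Then the descent has no algebraic rate.
Indeed, start from $h^*+e^N$ and take $k=\lceil\norm{e^N}_0^{-2/\lambda}\rceil$.
By \eqref{eq:drift}, the first $k$ iterates move by $O(\sqrt k\,|F(e^N)|_{-1/2})=o(\norm{e^N}_0)$ in $H^s$.
For large $N$, the error at step $k$ is thus at least $\norm{e^N}_0/2$, which exceeds $Ck^{-\lambda}$.
The same criterion, with $F_1$ in place of $F$, applies to the linearized descent.

Below, $l>s+4$ is an integer, and $O(N^{-\infty})$ means $O(N^{-j})$ for every $j$.

\underline{(i).}
Take $e^N:=N^{-l}\cos N\theta$.
Lemma \ref{lem:expansion}, estimate \eqref{eq:smooth} and integration by parts give $|F_1e^N|_{1/2}=O(N^{-\infty})$.

\underline{(ii).}
The true flow is a Couette flow, so $a$ is a nonzero constant.
Let $e:=N^{-l}\cos N\theta+c$ with $|c|\leqslant N^{-l}$.
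Lemma \ref{lem:expansion} with $\zeta=g$ gives
\[
\langle g,F(e)\rangle=a^2|\Gamma|\,c+O(N^{4-2l}).
\]
For large $N$, the intermediate value theorem provides $c$ for which this vanishes.
The angular component of $F(e)$ then has mean zero.
So does the radial component, by incompressibility.
By symmetry, both components are $2\pi/N$-periodic, so they contain only frequencies of modulus at least $N$.
By \eqref{eq:reg}, $F(e)$ is bounded in every $H^j(\Sigma)^2$.
Hence $|F(e)|_{-1/2}=O(N^{-\infty})$, and \eqref{eq:twins} holds.

\underline{(iii).}
We use a dimension count in the spirit of \cite{Mandache,DCR}.
Let $\mathcal F(h)$ be the velocity on $\Sigma$ produced by $g$ and the obstacle $\Gamma_h$.
Let $\mathcal G_j$ be the set of $h\in C^\infty(\T;I)$ for which some $\tilde h\in C^\infty(\T;I)$ satisfies
\[
\norm{\tilde h-h}_s<1/j,\qquad|\mathcal F(\tilde h)-\mathcal F(h)|_{-1/2}<\norm{\tilde h-h}_0^j .
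\]
Each $\mathcal G_j$ is open, and \eqref{eq:twins} holds at every $h^*\in\bigcap_j\mathcal G_j$.
It remains to show that $\mathcal G_j$ is dense.

Fix $h$.
The real trigonometric polynomials $e$ of degree at most $3N$ with $\norm e_0=N^{-l}$ form a sphere of dimension $6N$.
Map $e$ to the $4N+2$ real Fourier coefficients of $\mathcal F(h+e)$ of order at most $N$, taken with respect to arclength on $\Sigma$.
By the Borsuk--Ulam theorem, some $e$ has the same image as $-e$.
Then \eqref{eq:reg} gives
\[
|\mathcal F(h+e)-\mathcal F(h-e)|_{-1/2}=O(N^{-\infty}).
\]
Since $\norm e_{l-1}=O(1/N)$, we have $h+e\in\mathcal G_j$ for large $N$.
As $l$ is arbitrary, $\mathcal G_j$ is dense.

\underline{(iv).}
With $e^N$ as in (i), expansion \eqref{eq:taylor} gives $|F(e^N)|_{-1/2}\leqslant\delta:=CN^{4-2l}$.
So $f^\delta:=\N_{e^N}g$ and $g^\delta:=g$ satisfy \eqref{eq:noise}.
For these data $J^\delta(h^*+e^N)=0$, and the descent started at $h^*+e^N$ never moves.
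Its error is
\[
\norm{ae^N}_0\gtrsim N^{-l}\gtrsim\delta^{l/(2l-4)} .
\]
Given $\lambda>1/2$, choose $l$ with $l/(2l-4)<\min\{\lambda,\beta/4\}$.
At $k=\lfloor\delta^{-\beta}\rfloor$, this error is not $O(k^{-1/4}+\delta^\lambda)$.
\qed

\section{Conclusion}\label{sec:conclusion}
For planar obstacles satisfying (S) and (W), the unpenalized CCBM descent in a Sobolev norm of high order is a locally convergent regularization method with algebraic rates.
These rates cannot be read off the shape Hessian at the solution.
They come from the second shape derivative of the data, which adjoint flows without wall shear separate from the first.

Two cases remain open.
One is the $H^1$ gradient used in practice, for which we have no bound on the higher norms of the iterates.
The other is dimension three.
There the wall shears $a$ and $b$ are vectors, and a small gradient controls only $a\cdot b$, so Step 3 in the proof of Proposition \ref{prop:key} does not carry over.

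\begin{thebibliography}{99}\small
\bibitem{Afraites} L. Afraites, A new coupled complex boundary method (CCBM) for an inverse obstacle problem, \emph{Discrete Contin. Dyn. Syst. Ser. S} 15 (2022), 23--40.
\bibitem{ADN} S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, \emph{Comm. Pure Appl. Math.} 17 (1964), 35--92.
\bibitem{ACFKO} C. Alvarez, C. Conca, L. Friz, O. Kavian and J. H. Ortega, Identification of immersed obstacles via boundary measurements, \emph{Inverse Problems} 21 (2005), 1531--1552.
\bibitem{BCD} M. Badra, F. Caubet and M. Dambrine, Detecting an obstacle immersed in a fluid by shape optimization methods, \emph{Math. Models Methods Appl. Sci.} 21 (2011), 2069--2101.
\bibitem{Ballerini} A. Ballerini, Stable determination of an immersed body in a stationary Stokes fluid, \emph{Inverse Problems} 26 (2010), 125015.
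\bibitem{BN} A. Bottaro and S. B. Naqvi, Effective boundary conditions at a rough wall: a high-order homogenization approach, \emph{Meccanica} 55 (2020), 1781--1800.
\bibitem{BD} L. Bourgeois and J. Dard\'e, The ``exterior approach'' to solve the inverse obstacle problem for the Stokes system, \emph{Inverse Probl. Imaging} 8 (2014), 23--51.
\bibitem{BF} F. Boyer and P. Fabrie, \emph{Mathematical Tools for the Study of the Incompressible Navier--Stokes Equations and Related Models}, Springer, 2013.
\bibitem{CDKT} F. Caubet, M. Dambrine, D. Kateb and C. Z. Timimoun, A Kohn--Vogelius formulation to detect an obstacle immersed in a fluid, \emph{Inverse Probl. Imaging} 7 (2013), 123--157.
\bibitem{CGHZ} X. Cheng, R. Gong, W. Han and X. Zheng, A novel coupled complex boundary method for solving inverse source problems, \emph{Inverse Problems} 30 (2014), 055002.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.
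\bibitem{Davis} P. J. Davis, \emph{The Schwarz Function and its Applications}, Mathematical Association of America, 1974.
\bibitem{dHQS} M. V. de Hoop, L. Qiu and O. Scherzer, Local analysis of inverse problems: H\"older stability and iterative reconstruction, \emph{Inverse Problems} 28 (2012), 045001.
\bibitem{DCR} M. Di Cristo and L. Rondi, Examples of exponential instability for inverse inclusion and scattering problems, \emph{Inverse Problems} 19 (2003), 685--701.
\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, \emph{Numer. Math.} 72 (1995), 21--37.
\bibitem{Hohage} T. Hohage, Logarithmic convergence rates of the iteratively regularized Gauss--Newton method for an inverse potential and an inverse scattering problem, \emph{Inverse Problems} 13 (1997), 1279--1299.
\bibitem{IS} A. F. Izmailov and M. V. Solodov, Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications, \emph{Math. Program.} 89 (2001), 413--435.
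\bibitem{Kindermann} S. Kindermann, Convergence of the gradient method for ill-posed problems, \emph{Inverse Probl. Imaging} 11 (2017), 703--720.
\bibitem{Mandache} N. Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, \emph{Inverse Problems} 17 (2001), 1435--1444.
\bibitem{MRV} A. Morassi, E. Rosset and S. Vessella, Optimal stability in the identification of a rigid inclusion in an isotropic Kirchhoff--Love plate, \emph{SIAM J. Math. Anal.} 51 (2019), 731--747.
\bibitem{MN} C. B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 10 (1957), 271--290.
\bibitem{Munnier} A. Munnier, Reconstruction of obstacles in a Stokes flow as a shape-from-moments problem, arXiv:2309.14956.
\bibitem{RAN} J. F. T. Rabago, L. Afraites and H. Notsu, Detecting immersed obstacle in Stokes fluid flow using the coupled complex boundary method, arXiv:2403.11819.
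\end{thebibliography}

\appendix
\section{Proofs of the lemmas}\label{app}
\subsection{Proof of Lemma \ref{lem:residual}}
The real Stokes pair that defines $\N_eg$ solves the Robin problem with datum $g+i\N_eg$.
Subtracting it from the solution with datum $g+if$ leaves the imaginary part unchanged and produces the datum $iF(e)$.
Hence $R(e)=B(e)F(e)$.

Let $(w_1+iw_2,\pi_1+i\pi_2)$ solve the Robin problem with datum $i\varphi$, and let $\zeta_j$ be the traction of $(w_j,\pi_j)$ on $\Sigma$.
The boundary condition reads $\zeta_1=\N_e\zeta_2$ and $\zeta_2+\N_e\zeta_1=\varphi$.
Thus $\varphi=(1+\N_e^2)\zeta_2$.

Given $\eta\in H^{3/2}(\Sigma)^2$, put $\xi:=(1+\N_e^2)\eta$.
By \eqref{eq:reg}, $|\xi|_{3/2}\lesssim|\eta|_{3/2}$.
Choose $\Xi\in H^2(D)^2$, supported in a fixed thin collar of $\Sigma$, with $\Xi=\xi$ and $\partial_n\Xi=0$ on $\Sigma$ and $\norm\Xi_{H^2}\lesssim|\xi|_{3/2}$.
By the symmetry of $\N_e$,
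\[
\langle\varphi,\eta\rangle=\langle\zeta_2,\xi\rangle
=\int(\nabla w_2:\nabla\Xi-\pi_2\dive\Xi)\,dx
=-\int(w_2\cdot\Delta\Xi+\pi_2\dive\Xi)\,dx .
\]
The right side is $O(\norm{B(e)\varphi}\,|\eta|_{3/2})$.
Taking $\varphi=F(e)$ proves the first estimate.
The second follows by interpolation with $|F(e)|_{1/2}\lesssim\norm e_2$.
\qed

\subsection{Proof of Lemma \ref{lem:expansion}}
First let $e$ be smooth.
Let $(u_\varepsilon,p_\varepsilon)$ solve the mixed problem with traction $g$ in $\Omega_{h^*+\varepsilon e}$.
There is no flux through the obstacle, so $u_\varepsilon=(\partial_2\psi_\varepsilon,-\partial_1\psi_\varepsilon)$ for a stream function that vanishes on the obstacle.

By elliptic regularity, the mixed problem is an isomorphism in Sobolev spaces of every order.
The pulled-back solutions are therefore analytic in $\varepsilon$ near $0$ in any fixed such space.
Extend them across $\Gamma$ by a fixed extension operator and compose with $T_{\varepsilon e}^{-1}$.
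This gives extensions of $\psi_\varepsilon$ and $p_\varepsilon$ with as many joint derivatives in $(\varepsilon,x)$ as we need.
On $\overline\Omega$, write
\[
\psi_\varepsilon=\psi^*+\varepsilon\psi_1+\varepsilon^2\psi_2+O(\varepsilon^3),\qquad
u_\varepsilon=u^*+\varepsilon u_1+\varepsilon^2u_2+O(\varepsilon^3).
\]
With their pressures, $u_1$ and $u_2$ are Stokes pairs in $\Omega$ with zero traction on $\Sigma$.
Moreover, $F_1e=-u_1|_\Sigma$ and $F_2(e)=-u_2|_\Sigma$.

On $\Gamma$ we have $\nabla\psi^*=0$ and $D^2\psi^*=a\,\nu\otimes\nu$, and also $u_j\cdot\tau=\partial_\nu\psi_j$ and $u_j\cdot\nu=-\psi_j'$.
For $x\in\Gamma$, both $\psi_\varepsilon$ and $\nabla\psi_\varepsilon$ vanish at $x+\varepsilon eV$.
The coefficient of $\varepsilon$ in the condition on $\nabla\psi_\varepsilon$ gives
\[
\nabla\psi_1=-ae_\nu\,\nu,\qquad\text{that is,}\qquad u_1=-ae_\nu\,\tau\quad\text{on }\Gamma .
\]
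The coefficient of $\varepsilon^2$ in the condition on $\psi_\varepsilon$ gives
\[
\psi_2=-eV\cdot\nabla\psi_1-\tfrac12e^2D^2\psi^*[V,V]=\tfrac12ae_\nu^2,
\qquad\text{so}\qquad u_2\cdot\nu=-\tfrac12(ae_\nu^2)' .
\]
The coefficient of $\varepsilon^2$ in $u_\varepsilon(x+\varepsilon eV)=0$ gives
\[
-u_2\cdot\tau=\tau\cdot\big(e\,Du_1V+\tfrac12e^2D^2u^*[V,V]\big)=:Z(e).
\]
Apply \eqref{eq:green} with $w=-u_1$ and $w=-u_2$, and integrate by parts on $\Gamma$.
This yields both formulas.

The map $e\mapsto u_1$ is linear, and $\norm{u_1}_{H^2(\Omega)}\lesssim\norm e_2$.
By the trace theorem, $Z$ extends to a bounded quadratic map from $H^2(\T)$ to $L^2(\T)$.
The formulas extend to $e\in H^2(\T)$ by density.
\qed

\subsection{Proof of Lemma \ref{lem:division}}
On an interval centered at $0$, put $\Psi(x):=x\varphi(x)$.
Then $\varphi(x)=\int_0^1\Psi'(tx)\,dt$, and Minkowski's inequality gives, for every integer $l\geqslant0$,
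\[
\norm{\varphi^{(l)}}_{L^2}\leqslant\int_0^1t^{l-1/2}\,dt\ \norm{\Psi^{(l+1)}}_{L^2}.
\]
Thus division by $x$ costs one derivative.
Near each of its zeros, $a$ is a power $x^{m_i}$, with $m_i\leqslant m$, times a smooth nonvanishing function.
Applying the estimate $m_i$ times and using a partition of unity proves the first inequality.
The second follows from interpolation and $\norm{a\varphi}_s\lesssim\norm\varphi_s$.
\qed

\end{document}
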